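# Maximum Likelihood for Long FIR Systems with Binary-Valued Observations under Random Periodic Inputs: The Exact Existence Window

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Maximum Likelihood (ML) estimate of a finite impulse response (FIR) system of order $n$ from $N$ binary-valued observations when $n/N\to\kappa$. The data are one period, of odd length $N$, of the response to periodic Gaussian noise or to a random-phase multisine. The system noise is white Gaussian, and the gain grows at most like a power of $\log N$. We find two explicit ratios $\kappa_-\le\kappa_+$. With a known sensor threshold, the probability that the ML estimate exists tends to one below $\kappa_-$ and to zero above $\kappa_+$. The ratios coincide exactly when the threshold is zero. Otherwise, for Gaussian input, the probability stays away from zero and one at every ratio strictly between them, so the sharp phase transition known for independent regressors fails. The transition is sharp at $\kappa_+$ if the input is centred, and at $\kappa_-$ if the threshold is estimated. Below $\kappa_-$, with the threshold estimated or known to be zero, we also obtain the exact limiting bias and error. The EM iteration attains these limits in polylogarithmically many steps.

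**Keywords:** Binary-valued observation, maximum likelihood estimate, effective data, phase transition, random circulant matrix.

## 1. INTRODUCTION

A binary sensor reports only whether the system output exceeds a threshold. Identification from such data is well understood when the model order is fixed and the record is long, see Wang et al. (2010) and Godoy et al. (2011). Bi and Zhao (2014) showed that a finite ML estimate exists exactly when the data are *effective*, a form of the overlap condition of Silvapulle (1981). They also showed that the Expectation Maximization (EM) iteration then converges exponentially. They expected data to be effective when $N$ is much larger than $n$, examined the error by simulation, and asked about an unknown threshold. How many observations does a system of order $n$ need, and how accurate is the resulting estimate?

For independent Gaussian regressors the answers are known. Existence has a sharp transition in $n/N$ (Cover, 1965; Candès and Sur, 2020; Montanari et al., 2019; Tang and Ye, 2020). The error is described by scalar equations (Sur and Candès, 2019), whose solvability was proved by Koriyama and Bellec (2025). Mallory et al. (2025) proved universality of penalized logistic risks under block dependence, $m$-dependence and certain mixing conditions.

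These results do not cover a long FIR system. Its regressors are shifts of one signal, their dependence extends over a fixed fraction of the record, and the observations depend on that same signal. For circulant designs, Krahmer et al. (2014) and Dirksen and Mendelson (2018) give recovery bounds up to constants and logarithms. Maleki et al. (2026) list exact risk formulas under time-series dependence as an open direction.

This paper determines the critical ratios for FIR systems with random periodic inputs. With a known nonzero threshold and periodic Gaussian input, there is a whole interval of ratios in which existence remains random, and we find both endpoints. When the threshold is estimated or known to be zero, we also find the limiting error.

The proof uses an auxiliary message passing iteration of the type introduced by Ma and Ping (2017) and Çakmak and Opper (2019). It is started at its fixed-point law, as in Bolthausen (2014) and Donoho and Montanari (2016). Dudeja et al. (2023) analyze such iterations for matrices conjugated by independent random signs, which are absent here. We instead combine shift invariance with the second-order Poincaré inequality of Chatterjee (2009) and Nourdin et al. (2009).

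Section 2 states the model and defines the critical ratios. Section 3 treats existence, and Section 4 treats the error and the EM iteration. Section 5 evaluates two examples, and Section 6 summarizes. Two technical lemmas are proved in Appendix A.

## 2. PROBLEM FORMULATION

Let $N=2N_0+1\to\infty$ and $n=\lfloor\kappa N\rfloor$, with $\kappa\in(0,1)$ fixed. Time and frequency indices are taken modulo $N$, and $\hat v(\omega)=N^{-1/2}\sum_kv_ke^{-2\pi i\omega k/N}$.

We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_1$ and $|\cdot|_\infty$ for vector norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Products and inequalities of vectors are entrywise, and $t_\pm=\max(\pm t,0)$. The standard normal distribution function is $F$. The letter $c$ denotes positive constants that may change. "W.h.p." means with probability tending to one.

### 2.1 Binary-valued system

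Consider
$$y_k=\phi_k^\top\theta+e_k,\qquad s_k=I_{[y_k\le C]},\qquad \phi_k=(u_k,\dots,u_{k-n+1})^\top,\qquad 1\le k\le N. \tag{1}$$
The threshold $C$ is fixed. The $e_k$ are independent standard normal variables, independent of the $N$-periodic input $u$.

**Assumption 1.** The input satisfies $\hat u(\omega)=m_\omega\xi_\omega$ for $|\omega|\le N_0$. Here $\xi_0=1$ and $\xi_{\pm\omega}=e^{\pm i\alpha_\omega}$, with independent uniform phases $\alpha_1,\dots,\alpha_{N_0}$. The amplitudes are $m_\omega=\mu(2\pi\omega/N)r_{|\omega|}$, where $\mu$ is a fixed positive even Lipschitz function on $[-\pi,\pi]$. One of the following holds.

- *Gaussian input:* $r_0$ is standard normal, and for $\omega\ge1$, $r_\omega>0$ and $r_\omega^2$ is standard exponential. These variables and the phases are independent.
- *Multisine input:* all $r_\omega=1$.

**Assumption 2.** The parameter $\theta=(\theta_0,\dots,\theta_{n-1})^\top$ is deterministic and may depend on $N$. For fixed $c_0,\gamma>0$, the frequency response $\Theta(\omega)=\sum_j\theta_je^{-2\pi ij\omega/N}$ satisfies
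$$\max_\omega|\Theta(\omega)|\le(\log N)^{c_0},\qquad \frac1N\sum_\omega\mu(2\pi\omega/N)^2|\Theta(\omega)|^2=\gamma^2+O(N^{-1/3}).$$

Both assumptions hold throughout.

*Remark 1.* These are the standard random periodic excitations, see Pintelon and Schoukens (2012). For Gaussian input with $\mu=1$, the samples $u_1,\dots,u_N$ are independent standard normal variables. Each $\phi_k$ is then exactly $\mathcal N(0,I_n)$.

### 2.2 Maximum likelihood criterion and iteration

Let $\Phi$ have rows $\phi_k^\top$. Put $A=\Phi^\top\Phi$, $x=\Phi\theta$ and $\sigma_k=1-2s_k$. With $\ell_0=-\log F$, the log-likelihood is
$$l(\theta)=\mathcal L(\Phi\theta-C\mathbf 1),\qquad \mathcal L(z)=-\sum_k\ell_0(\sigma_kz_k).$$
The function $\ell_0''$ is decreasing with values in $(0,1)$ (Bi and Zhao, 2014, Lemma 1). The EM iteration is
$$\hat\theta_{t+1}=\hat\theta_t+A^{-1}\nabla l(\hat\theta_t). \tag{2}$$
If $C$ is estimated too, we use the same formulas with parameter $(\theta,C)$ and regressor matrix $(\Phi,-\mathbf 1)$.

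Let $V$ be the range of $\Phi$ and $V_+=V+\mathbb R\mathbf 1$. Let $P$ and $P_+$ be the orthogonal projectors onto them, and put $Q=I-P$ and $o=\mathbf 1/\sqrt N$. The *centred input* is $u$ minus its mean over a period. Its regressor matrix has range $\bar V=(I-oo^\top)V=V_+\cap o^\perp$. All three regressor matrices have full column rank almost surely, since a nonzero polynomial of degree less than $n$ cannot vanish at $N-1$ points.

**Definition 1.** The data are *effective* for a subspace if it contains no $z\ne0$ with $\sigma z\ge0$.

For a regressor matrix of full column rank, the ML estimate exists if and only if the data are effective for its range. It is then unique (Bi and Zhao, 2014, Theorem 5).

### 2.3 Critical ratios

Let $G,X,E$ be independent centred normal variables with variances $1,\gamma^2,1$. In scalar formulas, $\sigma=\operatorname{sign}(X+E-C)$. Define
$$J(a,b)=\mathbb E\big[(\sigma(G+aX+b))_-^2\big],$$
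$$\kappa_-=\min_{a,b}J(a,b),\qquad \kappa_0=\min_aJ(a,0),\qquad \kappa_+=\min_a\max_b\{J(a,b)-b^2\}. \tag{3}$$
The ratio $\kappa_0$ is the sharp transition point for independent Gaussian regressors and known $C$ (Koriyama and Bellec, 2025, Theorem 2.6).

**Lemma 1.** The extrema in (3) are attained at stationary points. If $C=0$, then $\kappa_-=\kappa_0=\kappa_+$. If $C\ne0$, then $\kappa_-<\kappa_0<\kappa_+$.

**Proof.** Given $(G,X)$, both values of $\sigma$ have positive probability. By homogeneity and compactness,
$$\|(\sigma(\rho G+aX+b))_-\|_2\ge c(|\rho|+|a|+|b|). \tag{4}$$
Thus $J$ is convex and coercive. We have $\partial_b^2J=2\Pr(\sigma(G+aX+b)<0)<2$, and $J/b^2$ has limits less than one as $b\to\pm\infty$. So the inner maximum is attained at a unique $b$. The maximum is coercive in $a$, and the envelope theorem gives stationarity.

Symmetry of $(G,X)$ gives
$$\partial_bJ(a,0)=2\,\mathbb E\big[(F(X+C)-F(X-C))(G+aX)_-\big].$$
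For every $a$, this vanishes exactly when $C=0$. Hence $b=0$ minimizes $J(a,b)$ and maximizes $J(a,b)-b^2$ when $C=0$, and does neither when $C\neq0$. □

## 3. EXISTENCE OF THE ML ESTIMATE

We first solve a scalar problem. We then transfer its solution to the FIR system and use it to decide whether the data are effective.

Let $\ell_1(t)=t^2/2$ for $t\ge1$ and $\ell_1(t)=\infty$ otherwise. Write $\operatorname{prox}_{\tau\ell}(w)=\arg\min_t\{\tau\ell(t)+(t-w)^2/2\}$. We need five cases.

| Case | Condition | $\ell$ | $\kappa'$ | $P'$ | $H$ |
|---|---|---|---|---|---|
| 1 | $\kappa>\kappa_-$ | $\ell_1$ | $\kappa$ | $P$ | $\operatorname{span}\{1,X\}$ |
| 2 | $\kappa>\kappa_+$ | $\ell_1$ | $\kappa$ | $P$ | $\operatorname{span}\{X\}$ |
| 3 | $\kappa<\kappa_-$ | $\ell_1$ | $1-\kappa$ | $Q$ | $\{0\}$ |
| 4 | $\kappa<\kappa_+$ | $\ell_1$ | $1-\kappa$ | $Q$ | $\operatorname{span}\{1\}$ |
| 5 | $\kappa<\kappa_-$ | $\ell_0$ | $\kappa$ | $P$ | $\operatorname{span}\{1,X\}$ |

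Let $H'$ be the orthogonal complement of $H$ in $\operatorname{span}\{1,X\}\subset L^2$.

**Lemma 2.** In each case there are $h=aX+b\in H$, $h'\in H'$ and $\rho,\tau>0$ such that
$$z=\sigma\operatorname{prox}_{\tau\ell}\big(\sigma(\rho G+h+h')\big),\qquad R=z-h-\rho G$$
satisfy
$$\mathbb ER=\mathbb E[XR]=0,\qquad \mathbb E[GR]=-\kappa'\rho,\qquad \mathbb ER^2=\kappa'\rho^2. \tag{5}$$
In Case 5 with $C=0$, one can take $b=0$.

**Proof.** We use the Hilbert space method of Montanari et al. (2019) and Koriyama and Bellec (2025). Minimize $\mathbb E\ell(\sigma z)$ over $(z,h,\rho)\in L^2\times H\times\mathbb R$, subject to
$$z\perp H',\qquad \|R\|_2\le\sqrt{\kappa'}\rho,\qquad\text{where } R=z-h-\rho G. \tag{6}$$

*Strict feasibility.* In Case 5 take $z=G$, $h=0$ and $\rho=1$.

For the other cases, let $(a,b)$ attain $\kappa_-$ or $\kappa_+$. Put $W=G+aX+b$, $z_0=\sigma(\sigma W)_+$ and $z_0'=\sigma(\sigma W)_-$. Let $R_0=z_0'$ for $\kappa_-$, and $R_0=z_0'+b$ for $\kappa_+$. Stationarity gives $R_0\perp1,X$, and then $\|R_0\|_2^2$ equals the ratio in question. From $z_0=W+z_0'$ and $z_0z_0'=0$ we get $R_0\perp G+R_0$. Hence $\|G+R_0\|_2^2=1-\|R_0\|_2^2$.

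In Cases 1 and 2, $z_0\in H+G+R_0$ therefore satisfies (6) strictly with $\rho=1$. In Cases 3 and 4, so does $z_0'\in H-G+(G+R_0)$, after the reflection $G\mapsto-G$.

The vectors $\mathbb E[\sigma f\cdot(1,X)]$, with $f\ge0$ bounded, form a convex cone in $\mathbb R^2$. By (4) it lies in no half-plane, so it is all of $\mathbb R^2$. Thus some $z_1=\sigma(1+f)$ is orthogonal to $1$ and $X$. Adding $z_1$ to a large multiple of the preceding point gives a strictly feasible point of finite cost. Adding further small terms $\sigma f$ shows that the optimal value stays finite under small perturbations of the constraints.

*Existence.* For $\ell_1$, the cost bounds $\|z\|_2$, and $\|z\|_2\ge(1-\sqrt{\kappa'})\|h+\rho G\|_2$. For $\ell_0$, the inequality $\ell_0(t)\ge t_-^2/2$ shows that the cost bounds
$$\|(\sigma(h+\rho G))_-\|_2-\sqrt\kappa\rho\ \ge\ (1-\sqrt{\kappa/\kappa_-})\,\|(\sigma(h+\rho G))_-\|_2 .$$
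With (4), minimizing sequences are bounded in every case. Weak lower semicontinuity gives a minimizer.

*Positivity of $\rho$.* If $\rho=0$, then $z=h$. For $\ell_1$ this has infinite cost by (4). For $\ell_0$, the variable $f=-\sigma\ell_0'(\sigma h)$ is nonzero and independent of $G$. The direction $G+\sqrt\kappa f/\|f\|_2$ is then feasible and decreases the cost. So $\rho>0$.

*Optimality.* The perturbed optimal value is convex and finite near the origin, so it has a subgradient there. The minimizer therefore minimizes
$$\mathbb E\ell(\sigma z)-\mathbb E[h''z]+\nu(\|R\|_2-\sqrt{\kappa'}\rho)$$
for some $h''\in H'$ and $\nu\ge0$, with complementary slackness.

If $\nu=0$, strict convexity makes $z$ a function of $(X,\sigma)$. This contradicts $\mathbb E[Gz]\ge(1-\sqrt{\kappa'})\rho>0$. So $\nu>0$ and $\|R\|_2=\sqrt{\kappa'}\rho$. Stationarity in $h$ and $\rho$, together with $z\perp H'$, gives (5). Stationarity in $z$ gives the proximal formula with $\tau=\|R\|_2/\nu$ and $h'=\tau h''$.

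If $C=0$, the unique minimizing $z$ is odd in $(G,X,E)$, so $b=\mathbb Ez=0$. □

Put $\Lambda=(\log N)^{10}$.

**Lemma 3.** W.h.p., $|Qo|^2\ge1/\Lambda$, and every $v$ in $V+\mathbb R\mathbf 1$ or in $V^\perp+\mathbb R\mathbf 1$ satisfies
$$|v|_1\ge\sqrt N\,|v|/\Lambda. \tag{7}$$

**Proof.** See Appendix A.1. □

Since $P_+-P$ projects onto $Qo$, the first assertion implies
$$|P_+w|\le2\sqrt\Lambda\,\big(|Pw|+|o^\top w|\big)\qquad\text{for all }w. \tag{8}$$

The next lemma is the main step.

**Lemma 4.** Fix a case, a solution as in Lemma 2, and $j>0$. Put $\varepsilon=(\log N)^{-j}$. There is a random vector $Z\in\mathbb R^N$, possibly using auxiliary randomness, with the following properties. Define $z^\circ,R^\circ$ by substituting $(Z_k,x_k,\sigma_k)$ for $(\rho G,X,\sigma)$ in $z,R$, so that $z^\circ=ax+b\mathbf 1+Z+R^\circ$.

(a) W.h.p., $|P'R^\circ|+|(I-P')(Z+R^\circ)|+|o^\top Z|+|o^\top R^\circ|+|o^\top x|\le\varepsilon\sqrt N$.

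(b) In probability, $|x|^2/N\to\gamma^2$, $|Z+R^\circ|^2/N\to(1-\kappa')\rho^2$ and $x^\top(Z+R^\circ)/N\to0$.

(c) W.h.p., at most $N/(8\Lambda^2)$ coordinates of $z^\circ$ exceed $c_1\sqrt{\log\log N}$ in modulus. Here $c_1$ does not depend on $j$.

Part (a) also holds if the $\sigma_k$ come from the centred input, with $P$ and $x$ unchanged.

**Proof.** See Appendix A.2. □

The following is an approximate version of Criterion 1 of Bi and Zhao (2014).

**Lemma 5.** Let (7) hold on a subspace $\mathcal W$. Suppose $\sigma w\ge1/2$, and the projection of $w$ onto $\mathcal W$ has norm less than $\sqrt N/(2\Lambda)$. Then the data are effective for $\mathcal W$ and ineffective for $\mathcal W^\perp$.

**Proof.** If $0\ne v\in\mathcal W$ and $\sigma v\ge0$, then $|v|_1/2\le w^\top v<\sqrt N|v|/(2\Lambda)$. This contradicts (7). By Stiemke's theorem of the alternative, $\mathcal W^\perp$ then contains a vector $z$ with $\sigma z>0$. □

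**Lemma 6.** For Gaussian input and any $\beta>0$, each of the following events has probability bounded away from zero for large $N$:

- $V$ contains a vector $v$ with $|v-\mathbf 1|_\infty\le\beta$;
- $V^\perp$ contains such a vector.

**Proof.** Take a triangular sequence of sum one and of width proportional to $N$, supported on the lags $0,\dots,n-1$. Its frequency response $w$ has $w_0=1$ and $|w_\omega|\le c/\omega^2$ for $1\le|\omega|\le N_0$. The vector
$$v_k=\sum_\omega(m_\omega/m_0)\,\xi_\omega w_\omega e^{2\pi i\omega k/N}$$
lies in $V$, and $|v-\mathbf 1|_\infty\le c|m_0|^{-1}\sum_{\omega\ge1}m_\omega/\omega^2$. The sum has bounded expectation and is independent of the normal variable $m_0$. The first claim follows by requiring $|m_0|$ to be large.

For the second, use the lags $n,\dots,N-1$ and replace $m_\omega/m_0$ by $m_0/m_\omega$. The resulting vector is in $V^\perp$ by Parseval's identity. Since $\mathbb E\,r_1^{-1}<\infty$, the same argument applies with $|m_0|$ small. □

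**Theorem 7.** Under Assumptions 1 and 2, let $p_N$ be the probability that the ML estimate exists.

(i) If $C$ is known, then $p_N\to1$ for $\kappa<\kappa_-$, and $p_N\to0$ for $\kappa>\kappa_+$.

(ii) If $C\ne0$ is known and the input is Gaussian, then for every $\kappa$ in the nonempty interval $(\kappa_-,\kappa_+)$,
$$0<\liminf p_N\le\limsup p_N<1.$$

(iii) If $C$ is known and the centred input is used, then $p_N\to1$ for $\kappa<\kappa_+$, and $p_N\to0$ for $\kappa>\kappa_+$.

(iv) If $C$ is estimated jointly with $\theta$, then $p_N\to1$ for $\kappa<\kappa_-$, and $p_N\to0$ for $\kappa>\kappa_-$.

**Proof.** Apply Lemma 4 with $\varepsilon=\Lambda^{-2}$. In Cases 1–4 we have $\sigma z^\circ\ge1$. By Lemma 3, (7) holds w.h.p. on each subspace $\mathcal W$ used below.

(iv) In Case 1, $z^\circ$ is within $\varepsilon\sqrt N$ of $V_+$. Lemma 5 with $\mathcal W=V_+^\perp$ shows that the data are ineffective for $V_+$. In Case 3, $z^\circ=Z+R^\circ$, and (8) gives $|P_+z^\circ|\le2\sqrt\Lambda\,\varepsilon\sqrt N$. Lemma 5 with $\mathcal W=V_+$ shows that they are effective.

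(i) The first claim follows from (iv), because $V\subset V_+$. In Case 2 we have $b=0$, so $|Qz^\circ|\le\varepsilon\sqrt N$. Apply Lemma 5 with $\mathcal W=V^\perp$.

(ii) Cases 1 and 4 both apply. In either one, take $v$ from Lemma 6 with $\beta=1/(2|b|+1)$. Then $w=z^\circ+b(v-\mathbf 1)$ satisfies $\sigma w\ge1/2$. In Case 1, on the event with $v\in V$, we have $|Qw|\le\varepsilon\sqrt N$, so the data are ineffective for $V$. In Case 4, on the event with $v\in V^\perp$, we have $|Pw|\le\varepsilon\sqrt N$, so they are effective for $V$. Both events keep a positive limiting lower probability after removal of the exceptional events of Lemmas 3 and 4.

(iii) In Case 4, $\mathbf 1\perp\bar V$ and $\bar V\subset V_+$. So the projection of $z^\circ$ onto $\bar V$ has norm at most $|P_+(Z+R^\circ)|\le2\sqrt\Lambda\,\varepsilon\sqrt N$. Take $\mathcal W=\bar V$. In Case 2, the distance from $z^\circ$ to $\bar V$ is at most $|Qz^\circ|+|o^\top z^\circ|\le c\varepsilon\sqrt N$. Take $\mathcal W=\bar V^\perp\subset V^\perp+\mathbb R\mathbf 1$. □

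*Remark 2.* The mean of the Gaussian input is only of order $N^{-1/2}$. Yet removing it raises the supremum of the ratios at which the estimate exists w.h.p. from $\kappa_-$ to $\kappa_+$. For $C\ne0$, this exceeds the ratio $\kappa_0$ for independent regressors.

## 4. ERROR OF THE ML AND ITERATIVE ESTIMATES

We measure the error in the norm defined by $A$, which is also the norm of the Lyapunov function in Bi and Zhao (2014).

**Theorem 8.** Under Assumptions 1 and 2, let $\kappa<\kappa_-$. Suppose that $C$ is estimated jointly with $\theta$, or that $C=0$ is known. Let $(a,b,\rho,\tau)$ be given by Case 5 of Lemma 2. Then the ML estimate $\hat\theta$ satisfies, in probability,
$$\frac{\theta^\top A\hat\theta}{\theta^\top A\theta}\to a,\qquad \frac1N(\hat\theta-\theta)^\top A(\hat\theta-\theta)\to(a-1)^2\gamma^2+(1-\kappa)\rho^2. \tag{9}$$
If $C$ is estimated, its estimate tends to $-b$ in probability. There is a constant $c_3$ such that the same limits hold for iteration (2), started at zero and stopped at any $t\ge(\log N)^{c_3}$.

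**Proof.** Let $\mathcal V=V_+$ if $C$ is estimated. Otherwise let $\mathcal V=V$, and recall that $b=0$. Apply Lemma 4 with $j\ge10$ to be chosen, and let $z^*$ be the projection of $z^\circ$ onto $\mathcal V$. The proximal equation says that $\nabla\mathcal L(z^\circ)=R^\circ/\tau$. W.h.p.,
$$|z^*-z^\circ|\le\varepsilon\sqrt N,\qquad |P_+R^\circ|\le2\sqrt\Lambda\,\varepsilon\sqrt N.$$

Let $v\in\mathcal V$ with $|v|=\sqrt N$. By (7) and the Cauchy–Schwarz inequality, at least $N/(4\Lambda^2)$ coordinates satisfy $|v_k|\ge1/(2\Lambda)$. By Lemma 4(c), at least $N/(8\Lambda^2)$ of these also satisfy $|z_k^\circ|\le c_1\sqrt{\log\log N}$.

Since $\ell_0''$ is decreasing and $\ell_0''(t)\ge F'(t)^2$ for $t\ge0$,
$$\ell_0(t+y)-\ell_0(t)-\ell_0'(t)y\ge\tfrac12F'(|t|+1)^2\min(y^2,1).$$
Sum this over $k$, and use the 1-Lipschitz property of $\nabla\mathcal L$ to pass from $z^\circ$ to $z^*$. Uniformly in $v$,
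$$\mathcal L(z^*+v/\Lambda)-\mathcal L(z^*)\le N\big(c\varepsilon-(\log N)^{-c_2}\big),$$
where $c_2$ does not depend on $j$. Choose $j>c_2$. By concavity, every $z\in\mathcal V$ with
$$\mathcal L(z)>\mathcal L(z^*)-\tfrac12N(\log N)^{-c_2} \tag{10}$$
lies within $\sqrt N/\Lambda$ of $z^*$. This includes the maximizer $z^{\rm ML}$, so $|z^{\rm ML}|^2=O(N)$.

Write such a point as $z=\Phi\theta'-C'\mathbf 1$. Applying $Q$ to $z-z^\circ$ and using Lemma 3 gives $|C'+b|\le3\Lambda^{-1/2}$. Therefore
$$|\Phi(\theta'-a\theta)-(Z+R^\circ)|=o(\sqrt N).$$
Lemma 4(b) now gives (9) for $\theta'$.

In terms of fitted values, (2) is gradient ascent for $\mathcal L$ on $\mathcal V$ with step one. The standard bound for a concave function with 1-Lipschitz gradient is $\mathcal L(z^{\rm ML})-\mathcal L(z_t)\le|z^{\rm ML}|^2/(2t)$. So (10) holds for all $t\ge(\log N)^{c_2+1}$. □

*Remark 3.* The theorem identifies $a,b,\rho$ as limits, so they are unique. Equations (5) in Case 5 are the probit form, with intercept, of the equations of Sur and Candès (2019). For independent regressors, $\rho^2$ plays the role of the squared error orthogonal to $\theta$. For the multisine with $\mu=1$ we have $A=NI_n$, and this squared error is $(1-\kappa)\rho^2$.

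## 5. EXAMPLES

### 5.1 Zero threshold

Let $C=0$, and let $\cos\vartheta$ be the correlation between $G+aX$ and $X+E$. Integration in polar coordinates gives
$$J(a,0)=\frac{(1+a^2\gamma^2)(\vartheta-\sin\vartheta\cos\vartheta)}{\pi},\qquad \cos^2\vartheta=\frac{\gamma^2}{1+\gamma^2}\cdot\frac{a^2\gamma^2}{1+a^2\gamma^2}.$$
At the stationary point, $J=\vartheta/\pi$, and the common critical ratio solves
$$\pi\kappa_0\cot(\pi\kappa_0)=\gamma^2/(1+\gamma^2).$$
Compare the replica analysis of the noisy perceptron by Györgyi and Tishby (1990). For $\gamma=1$ we get $\kappa_0\approx0.371$. As $\gamma\to\infty$, the required number $1/\kappa_0$ of observations per parameter is asymptotic to $\pi\gamma/\sqrt3$.

### 5.2 Large threshold

Fix $\gamma$ and let $C\to\infty$, so that $\Pr(\sigma=1)\to0$. For any $t>0$, $J(0,-t)\to\mathbb E(G-t)_+^2$. With $b=t\sqrt{1+a^2\gamma^2}$, we have, uniformly in $a$,
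$$J(a,b)-b^2=(1+a^2\gamma^2)\big(1-\mathbb E(G-t)_+^2+o(1)\big).$$
Letting $t\to\infty$ gives $\kappa_-\to0$ and $\kappa_+\to1$. The window in Theorem 7(ii) can thus fill almost all of $(0,1)$.

## 6. SUMMARY

For long FIR systems with periodic Gaussian input and a known nonzero threshold, existence of the ML estimate remains random between two explicit ratios. For Gaussian and multisine inputs, centring the input gives a sharp transition at the upper ratio, and estimating the threshold gives one at the lower ratio. Below the lower ratio, the limiting error was found for an estimated or zero threshold.

We have not determined whether $p_N$ converges inside the window, nor the error for a known nonzero threshold. The proof relies on observing a full period, so it does not cover aperiodic (Toeplitz) regressors.

## REFERENCES

Bi, W. and Zhao, Y. (2014). Iterative parameter estimate with batched binary-valued observations: convergence with an exponential rate. *19th IFAC World Congress*.

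Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325.

Çakmak, B. and Opper, M. (2019). Memory-free dynamics for the Thouless–Anderson–Palmer equations of Ising models with arbitrary rotation-invariant ensembles of random coupling matrices. *Phys. Rev. E*, 99.

Candès, E. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*, 48.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 143.

Cover, T. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14.

Dirksen, S. and Mendelson, S. (2018). Robust one-bit compressed sensing with partial circulant matrices. arXiv:1812.06719.

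Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields*, 166.

Dudeja, R., Lu, Y.M., and Sen, S. (2023). Universality of approximate message passing with semirandom matrices. *Ann. Probab.*, 51.

Godoy, B., Goodwin, G., Agüero, J., Marelli, D., and Wigren, T. (2011). On identification of FIR systems having quantized output data. *Automatica*, 47.

Györgyi, G. and Tishby, N. (1990). Statistical theory of learning a rule. In *Neural Networks and Spin Glasses*. World Scientific.

Koriyama, T. and Bellec, P. (2025). Phase transitions for the existence of unregularized M-estimators in single index models. *ICML*. arXiv:2501.03163.

Krahmer, F., Mendelson, S., and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 67.

Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access*, 5.

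Maleki, A., Sen, S., et al. (2026). High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076.

Mallory, M.E., Huang, K.H., and Austern, M. (2025). Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. arXiv:2502.15752.

Montanari, A., Ruan, F., Sohn, Y., and Yan, J. (2019). The generalization error of max-margin linear classifiers. arXiv:1911.01544.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Nourdin, I., Peccati, G., and Reinert, G. (2009). Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.*, 257.

Pintelon, R. and Schoukens, J. (2012). *System Identification: A Frequency Domain Approach* (2nd ed.). Wiley.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.*, 1206.

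Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61.

Silvapulle, M. (1981). On the existence of maximum likelihood estimators for the binomial response models. *J. Roy. Statist. Soc. B*, 43.

Sur, P. and Candès, E. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 116.

Tang, W. and Ye, Y. (2020). The existence of maximum likelihood estimate in high-dimensional binary response generalized linear models. *Electron. J. Statist.*, 14.

Wang, L.Y., Yin, G., Zhang, J.F., and Zhao, Y. (2010). *System Identification with Quantized Observations*. Birkhäuser.

## Appendix A. PROOFS OF LEMMAS 3 AND 4

Let $\mathcal E\subset\mathbb C^N$ be spanned by the vectors $(e^{-2\pi ij\omega/N})_\omega$, $0\le j<n$. Let $K$ be the orthogonal projector onto $\operatorname{diag}(m)\mathcal E$, with diagonal entries $K_\omega=K_{-\omega}$. In Fourier coordinates,
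$$P=\operatorname{diag}(\xi)K\operatorname{diag}(\xi)^*,\qquad \mathbb E_\alpha P=\operatorname{diag}(K_\omega),$$
where $\mathbb E_\alpha$ averages over the phases. If each $\log|m_\omega|$ moves with velocity $\lambda_\omega$, differentiating the projector gives
$$\dot K_\omega=2\sum_\nu|K_{\omega\nu}|^2(\lambda_\omega-\lambda_\nu). \tag{A.1}$$

For Gaussian input, condition on $r_0$ with $1/\log N\le|r_0|\le\log N$. For $\omega\ge1$ write $r_\omega^2=\ell_0(\zeta'_\omega)$ with $\zeta'_\omega$ standard normal, and clip $\zeta'_\omega$ to $[-\log N,\log N]$. These changes affect an event of probability $o(1)$. Now $\log r_\omega$ is $(c\log N)$-Lipschitz in $\zeta'_\omega$. For both inputs and all $\omega$,
$$|m_\omega|\le c\log N,\qquad \big|\log|m_\omega|\big|\le c\log^2N,\qquad \mathbb E\,m_\omega^{\pm2}\le c\log^2N.$$

### A.1 Proof of Lemma 3

*Step 1: The diagonal of $K$.* Let $w$ be column $\omega$ of the projector onto $\mathcal E$, so that $w_\omega=|w|^2=n/N$. Since $\operatorname{diag}(m)w$ is in the range of $K$,
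$$K_\omega\ge (n/N)^2m_\omega^2\Big/\sum_\nu m_\nu^2|w_\nu|^2 .$$
The range of $I-K$ is $\operatorname{diag}(1/m)\mathcal E^\perp$, which gives the analogous bound for $1-K_\omega$. By Markov's inequality, for each $\omega$,
$$\min(K_\omega,1-K_\omega)\ge c\log^{-6}N \tag{A.2}$$
with probability $1-o(1)$, where the $o(1)$ is uniform in $\omega$. So $\mathbb EK_\omega$ and $1-\mathbb EK_\omega$ are at least $c\log^{-6}N$. Since $|Po|^2=K_0$, the first assertion follows.

*Step 2: The phases.* Fix the amplitudes and real vectors $v,w$. We claim that $v^\top(P-\mathbb E_\alpha P)w$ is subgaussian with parameter $c|\hat v|_\infty|w|$.

Let $U$ be the real orthogonal circulant matrix with symbol $\xi$. Then $P=UP_0U^\top$, where $P_0$ does not depend on the phases. Split $U^\top v=\sum_{\omega=0}^{N_0}v^{(\omega)}$ into its orthogonal components at frequencies $\pm\omega$, and split $U^\top w$ likewise. Components with different $\omega$ are independent, and those with $\omega\ge1$ are centred.

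In $\sum_{\omega,\nu}\langle v^{(\omega)},P_0w^{(\nu)}\rangle$, Hoeffding's lemma handles the sums with $\omega=\nu$, with $\omega=0$, and with $\nu=0$. The remainder is four times the average, over all subsets $I$ of $\{1,\dots,N_0\}$, of
$$\sum_{\omega\in I}\Big\langle v^{(\omega)},P_0\sum_{\nu\ge1,\ \nu\notin I}w^{(\nu)}\Big\rangle .$$
Condition on the phases outside $I$ and apply Hoeffding's lemma. Jensen's inequality for the average over $I$ proves the claim.

*Step 3: Chaining.* This step follows Rudelson and Vershynin (2008) and Krahmer et al. (2014). Give $\mathcal T=\{v:|v|\le1,\ |v|_1\le\sqrt N/\Lambda\}$ the metric $|\hat v-\hat v'|_\infty$. Its diameter is at most $2/\Lambda$. Maurey's empirical method bounds its metric entropy at radius $t$ by $c\Lambda^{-2}t^{-2}\log^2N$. For $t<1/N$ use the volume bound $N\log(3/t)$. Dudley's entropy integral is thus at most $c\Lambda^{-1}\log^2N$.

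Consider the centred processes
$$v^\top(P-\mathbb E_\alpha P)v,\qquad v^\top(P-\mathbb E_\alpha P)o,\qquad \sum_\omega(K_\omega-\mathbb EK_\omega)|\hat v(\omega)|^2 .$$
Their increments are subgaussian with parameter $c\log N\,|\hat v-\hat v'|_\infty$. For the first two, use Step 2. For the third, use Gaussian concentration: by (A.1), the vector $(K_\omega)$ is $(c\log N)$-Lipschitz in $\zeta'$. By Dudley's and Markov's inequalities, w.h.p. all three are at most $\log^{-13/2}N$ in modulus on $\mathcal T$.

Every unit $v\in\mathcal T$ then has $|Pv|^2,|Qv|^2\ge c\log^{-6}N$ and $|v^\top Po|,|v^\top Qo|\le c\log^{-13/2}N$. With (A.2) at $\omega=0$,
$$\operatorname{dist}(v,V+\mathbb R\mathbf 1)^2=|Qv|^2-(v^\top Qo)^2/|Qo|^2>0.$$
The same holds for $V^\perp+\mathbb R\mathbf 1$, with $P$ in place of $Q$. This proves (7). □

### A.2 Proof of Lemma 4

*Step 1: Regular amplitudes.* We claim that w.h.p., in time coordinates,
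$$\max_{k,l}|(\mathbb E_\alpha P-\kappa I)_{kl}|\le N^{-1/5},\quad |\hat x|_\infty\le c(\log N)^{c_0+1},\quad \big||x|^2/N-\gamma^2\big|\le N^{-1/4}. \tag{A.3}$$
The last two bounds follow from $\hat x=m\xi\Theta$ and Chebyshev's inequality.

Let $S$ be the cyclic shift, $(Sv)_k=v_{k-1}$. Both $QSP$ and $PSQ$ have rank at most one, because the lags are consecutive. Hence $SP-PS$ has squared Frobenius norm at most two. With $d_{\omega\nu}=|e^{2\pi i\omega/N}-e^{2\pi i\nu/N}|$, this gives
$$\sum_{\omega,\nu}|K_{\omega\nu}|^2d_{\omega\nu}^2\le2,\qquad\text{so}\qquad \sum_{\omega,\nu}|K_{\omega\nu}|^2d_{\omega\nu}\le\sqrt{2n}. \tag{A.4}$$
This holds for all nonzero amplitudes, symmetric or not.

Extend $r_1,\dots,r_{N_0}$ to an i.i.d. family $r'_\omega$ indexed by all $N$ frequencies. Let $K'$ be the projector for the amplitudes $r'$. Since $\mathcal E$ is invariant under frequency shifts, $\mathbb EK'_\omega=n/N$. Changing one $r'_\nu$ changes $K'$ by a difference of two rank-one projectors. McDiarmid's inequality gives, w.h.p. for all $l$,
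$$\Big|\sum_{\omega=1}^{N_0}(K'_\omega-n/N)\cos(2\pi\omega l/N)\Big|\le\sqrt N\log N.$$

Interpolate linearly between the log-amplitudes, with $\lambda_\omega=\log|m_\omega|-\log r'_\omega$. For $1\le\omega\le N_0$ this equals $\log\mu(2\pi\omega/N)$. So for $N^{3/4}\le\omega\le N_0-N^{3/4}$ and all $\nu$,
$$|\lambda_\omega-\lambda_\nu|\le cN^{1/4}\log^2N\;d_{\omega\nu}.$$
Now (A.1) and (A.4) give $\sum_{\omega=1}^{N_0}|K_\omega-K'_\omega|\le cN^{3/4}\log^2N$. The entries in (A.3) are $N^{-1}\sum_\omega(K_\omega-\kappa)\cos(2\pi\omega l/N)$, so the claim follows.

From now on we condition on amplitudes satisfying (A.3). All bounds are uniform over them. We treat $P'=P$ and put $M=P-\kappa I=UM_0U^\top$. Then
$$|M|\le1,\qquad M^2=(1-2\kappa)M+\kappa(1-\kappa)I,\qquad Mx=(1-\kappa)x. \tag{A.5}$$
For $P'=Q$, replace $(P,\kappa)$ by $(Q,1-\kappa)$. Only the eigenvalue of $x$ changes, and its value is immaterial.

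*Step 2: The nonlinearity.* Put $\delta=\varepsilon^2$. The letter $L$ denotes powers of $\log N$. Their exponents may depend on $j$, but never on an iteration index or a word order.

Regard $\psi=(\kappa\rho G+R)/(\kappa(1-\kappa))$ as a function of $Y_*=(\rho G,X,E)$. By (5),
$$\psi\perp1,G,X,\qquad \kappa(1-\kappa)\mathbb E\psi^2=\rho^2. \tag{A.6}$$
The derivative $-\partial_1R$ lies in $[0,1]$, and in $(0,1)$ with positive probability. Its mean is $\kappa$, by (5) and Gaussian integration by parts. Thus $\mathbb E(\partial_1R)^2<\kappa$, which gives
$$\kappa(1-\kappa)\mathbb E(\partial_1\psi)^2\le\lambda^2\quad\text{for some }\lambda\in(0,1). \tag{A.7}$$

Suppose $\|\,|Y-Y_*|\,\|_2\le s\le1$. The signs $\sigma$ at $Y$ and $Y_*$ differ with probability at most $cs^{2/3}$. For either fixed sign, $\psi$ is Lipschitz. Hence
$$\|\psi(Y)-\psi(Y_*)\|_2\le cs^{1/6}. \tag{A.8}$$

Mollify $\psi$ at scale $\delta^6$ and cut it off smoothly at radius $1/\delta$. Subtract the projection onto $\operatorname{span}\{1,G,X\}$ and rescale. The result is a smooth function $\chi$ that satisfies (A.6), has first and second derivatives bounded by $L$, and obeys $\|\chi(Y_*)-\psi(Y_*)\|_2\le c\delta$. Integration by parts gives $\mathbb E\partial_1\chi(Y_*)=\mathbb E\partial_2\chi(Y_*)=0$.

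*Step 3: The iteration.* Let $t_*=\lceil\log\delta/\log\lambda\rceil=O(\log\log N)$. All iteration indices below are at most $t_*+2$. Let $Z^0=\rho e'$, with $e'$ an independent standard normal vector. With $Y^t=(Z^t,x,e)$ and $\chi$ acting coordinatewise, set
$$w^t=\chi(Y^t)-\beta_tZ^t-\beta_t'\mathbf 1,\qquad g^t=U\,\mathbb E[U^\top w^t],\qquad v^t=w^t-g^t,\qquad Z^{t+1}=Mv^t .$$
Here $\beta_t=\mathbb E\partial_1\chi(Y_k^t)$, and $\beta'_t$ makes $\mathbb Ew^t=0$.

The substitution $(U,e,e')\mapsto(SU,Se,Se')$ preserves the law. It shifts all these vectors and conjugates $M$ by $S$. So the joint law of their $k$th coordinates does not depend on $k$, and $\beta_t,\beta_t'$ are well defined. We have $\mathbb EU^\top v^t=0$. Also $\mathbb Ev^t=0$, since $\hat g^t(0)=0$.

Write $\alpha_\omega=2\pi F(\zeta_\omega)$, so that everything is a smooth function of the standard normal vector $(\zeta,e,e')$. Let $\nabla$ denote the Jacobian in this vector, and $\partial$ the derivative in any unit direction. Define
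$$[v]=|\hat v|_\infty+|\widehat{Mv}|_\infty .$$
The matrix $U$ is diagonal in Fourier coordinates, and each $\xi_\omega$ has bounded derivatives in $\zeta_{|\omega|}$. Thus $|(\partial U)v|\le c|\hat v|_\infty$ and $|f^\top(\partial^2U)v|\le c|\hat f|_\infty|\hat v|_\infty$, and likewise for $U^\top$. The Fourier coefficients of $M_0U^\top v$ and $Mv$ have the same moduli. The product rule therefore gives, for all vectors $f,v$,
$$|(\partial M)v|\le c[v],\qquad |f^\top(\partial^2M)v|\le c[f][v]. \tag{A.9}$$

We use the Gaussian Poincaré inequality $\|f-\mathbb Ef\|_p\le c\sqrt p\,\|\,|\nabla f|\,\|_p$ for scalar $f$ and $p\ge2$ (Pisier, 1986). Let $q=\log^2N$ and $\log N\le p\le q$. A maximum over $N$ terms costs only a factor $N^{1/p}\le3$ in $L^p$. Apply the inequality to the Fourier coefficients of a smooth random vector $v$, and then to those of $M_0U^\top v$. This yields
$$\|[v]\|_p\le L\big(\|\,|\nabla v|\,\|_p+|\mathbb E\hat v|_\infty+|\mathbb EU^\top v|\big). \tag{A.10}$$

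For the iterates,
$$|\nabla w^t|\le L(1+|\nabla Z^t|),\qquad |\hat g^t|_\infty\le c\|\,|\nabla w^t|\,\|_2,$$
$$|\nabla v^t|\le|\nabla w^t|+c|\hat g^t|_\infty,\qquad |\nabla Z^{t+1}|\le|\nabla v^t|+c[v^t].$$
Both mean terms in (A.10) vanish for $v^t$. By induction,
$$B:=1+|\hat x|_\infty+\sum_t\big(|\nabla Z^t|+|\nabla v^t|+[v^t]+|\hat g^t|_\infty\big)\quad\text{satisfies}\quad\|B\|_q\le L^{t_*}. \tag{A.11}$$

*Step 4: Alternating products have small entries.* Let $D_t,D'_t,D''_t$ be diagonal, with entries $\partial_1\chi(Y^t_k)-\beta_t$, $\partial_2\chi(Y_k^t)$ and $\partial_3\chi(Y_k^t)$ respectively. Their norms are at most $L$, and their diagonals have Jacobians bounded by $LB$. Moreover $\mathbb ED_t=0$.

A *word of order $i$* is a matrix $W=MD_{t_i}M\cdots D_{t_1}M$, with arbitrary iteration indices and $0\le i\le t_*+2$. Its transpose is also a word of order $i$. Let $1_k$ be the $k$th unit vector, and define
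$$\Gamma_i=\max_{W,k}\big\|\,|\nabla(W1_k)|+|W1_k|_\infty\big\|_{q/(i+1)},$$
where $W$ ranges over words of order $i$.

Let $W'$ be any product of the matrices $M,D_t,D'_t$, possibly empty. Shift invariance makes $\mathbb EW'$ circulant and makes all columns of $\mathbb E[U^\top W']$ equal. So for $v=W'1_k$, both mean terms in (A.10) are at most $N^{-1/2}\sup|W'|$.

In particular, $\|[1_k]\|_q\le LN^{-1/2}$. Then (A.3), (A.9) and the Poincaré inequality give $\Gamma_0\le LN^{-1/5}$.

Let $f=W1_k$ with $W$ of order $i$, and let $D$ be $D_t$ or $D_t'$. We have
$$|\nabla(Df)|\le L|\nabla f|+LB|f|_\infty,\qquad |\nabla(MDf)|\le|\nabla(Df)|+c[Df].$$
By Hölder's inequality and (A.10), both $[Df]$ and $|\nabla(MDf)|$ are bounded in $L^{q/(i+2)}$ by $L\|B\|_q\Gamma_i+L^{i+1}N^{-1/2}$.

It remains to bound the mean of $MD_tf$. Shift invariance and cyclicity of the trace give
$$\mathbb E(MD_tW)_{k+l,k}=\frac1N\mathbb E\operatorname{tr}(D_tWS^{-l}M)=\mathbb E\big[(D_t)_{kk}\,\langle W^\top1_k,S^{-l}M1_k\rangle\big].$$
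The first factor is centred. By the Poincaré inequality, the second has standard deviation at most $\Gamma_i+L^i\Gamma_0$. So the mean is at most $L(\Gamma_i+L^i\Gamma_0)$ in modulus. Applying the Poincaré inequality to the coordinates of $MD_tf$ now gives
$$\Gamma_{i+1}\le L\|B\|_q\Gamma_i+L^{i+1}N^{-1/5}.$$
Since $L^{O(t_*^2)}=N^{o(1)}$, uniformly over words, $k$ and $t$,
$$\big\|\,|f|_\infty+[D_tf]+[D'_tf]\,\big\|_{\log N}\le N^{-1/5+o(1)}. \tag{A.12}$$

*Step 5: Coordinates are nearly Gaussian.* The chain rule gives
$$\partial^2v^t=D_t\partial^2Z^t+D_t'\partial^2x-\partial^2g^t+\mathcal R_t,\qquad |\mathcal R_t|_1\le LB^2.$$
Both $x$ and $g^t$ equal $U$ times a deterministic vector. By (A.9), for any vector $f$,
$$\big|f^\top\partial^2Z^{t+1}-(D_tMf)^\top\partial^2Z^t\big|\le LB^2\big([f]+|Mf|_\infty+[D'_tMf]\big).$$
Start with $f=1_k$ and iterate down to $\partial^2Z^0=0$. The right sides do not depend on the direction of $\partial$. By (A.11) and (A.12),
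$$\|\,|\nabla^2Z_k^t|\,\|_4\le N^{-1/5+o(1)},\qquad \|\,|\nabla Z^t_k|\,\|_4\le N^{o(1)}.$$
The same bounds hold directly for $x_k$, $g_k^t$ and $e_k$.

We use the following second-order Poincaré inequality (Nourdin et al., 2009; Nourdin and Peccati, 2012, Chapters 5 and 6). Let $Y$ consist of at most four smooth functions of a standard normal vector. Suppose their gradients and Hessian operator norms are bounded in $L^4$ by $b_1$ and $b_2$. Let $\tilde Y$ be Gaussian with the same mean and covariance, which may be singular. Then, for smooth test functions $\varphi$,
$$|\mathbb E\varphi(Y)-\mathbb E\varphi(\tilde Y)|\le c\,b_1b_2\sup|\nabla^2\varphi|.$$

Mollifying Lipschitz test functions gives a coupling at $L^1$ distance $c\sqrt{b_1b_2}$. Its $L^4$ distance is at most $cb_1$. By the inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$, we obtain:

> **(G)** For fixed $k$, any four of the variables $Z_k^t,g_k^t,x_k,e_k$ can be coupled, at $L^2$ distance at most $\eta=N^{-1/40}$, with a Gaussian vector of the same mean and covariance.

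Shift invariance gives $|\mathbb EZ_k^{t+1}|\le N^{-1/2}\mathbb E[v^t]\le\eta$. Also $\mathbb E[Z_k^{t+1}e_k]=\mathbb E[\partial Z_k^{t+1}/\partial e_k]$. This derivative is a sum of $t+1$ terms $(WD_s'')_{kk}$, with $W$ a word. Hence $|\mathbb E[Z_k^{t+1}e_k]|\le\eta$.

*Step 6: The covariances.* Let $\Delta_t$ be the least $L^2$ distance over couplings of $Y_k^t$ and $Y_*$. By (G) and (A.3), $\Delta_0\le c\eta$. Suppose $\Delta_t\le N^{-1/100}$. Step 2 gives $|\beta_t|+|\beta'_t|\le L\Delta_t$.

Let $Y'$ be $x_k$, $g_k^s$, or $Z^s_k$ with $s\ge1$. Apply (G) to $(Y_k^t,Y')$ and integrate by parts under the Gaussian law. There, the means of $\chi$, $\partial_1\chi$ and $\partial_2\chi$ are at most $L(\Delta_t+\eta)$ in modulus. The mean of $\partial_3\chi$ is multiplied by $\operatorname{Cov}(Y',e_k)$, which is at most $\eta$ in modulus. Thus
$$|\mathbb E[\chi(Y_k^t)Y']|\le L(\Delta_t+\eta)\|Y'\|_2+L\eta. \tag{A.13}$$

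By the definition of $g^t$ and shift invariance, $\|g^t_k\|_2^2=\mathbb E[g_k^tw_k^t]$. So (A.13) gives $\|g_k^t\|_2\le L(\Delta_t+\sqrt\eta)$, and therefore
$$\|v_k^t-\chi(Y_k^t)\|_2\le L(\Delta_t+\sqrt\eta). \tag{A.14}$$

By (A.5) and shift invariance,
$$\mathbb E(Z_k^{t+1})^2=\kappa(1-\kappa)\mathbb E(v_k^t)^2+(1-2\kappa)\mathbb E[v_k^tZ_k^{t+1}],\qquad \mathbb E[Z_k^{t+1}x_k]=(1-\kappa)\mathbb E[v^t_kx_k].$$
Also $\|Z_k^{t+1}\|_2\le\|v_k^t\|_2\le c$. By (A.6), (A.13), (A.14) and Step 5, the mean and covariance of $Y_k^{t+1}$ are within $L(\Delta_t+\sqrt\eta)$ of those of $Y_*$. The covariance of $Y_*$ is nonsingular, so (G) gives $\Delta_{t+1}\le L(\Delta_t+\sqrt\eta)$. The induction closes, and throughout
$$\Delta_t\le L^{t+1}N^{-1/80}\le N^{-1/100}.$$

*Step 7: Contraction.* Put $d_t=\|Z_k^{t+1}-Z_k^t\|_2$. By (A.5), (A.13) and (A.14),
$$d_{t+1}^2=\kappa(1-\kappa)\|\chi(Y_k^{t+1})-\chi(Y_k^t)\|_2^2+O(N^{-c}).$$
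By (G) and Step 6, $(Z_k^t,Z_k^{t+1},x_k,e_k)$ can be coupled at $L^2$ distance $O(N^{-c})$ with a centred Gaussian vector $(Z',Z'',X,E)$. Here $Z'$ and $Z''$ have variance $\rho^2$, and the pair is independent of $(X,E)$.

Expand $\psi$ in Hermite polynomials of its first argument. Since $1-r^i\le i(1-r)$ for $|r|\le1$,
$$\|\psi(Z',X,E)-\psi(Z'',X,E)\|_2\le\|\partial_1\psi\|_2\,\|Z'-Z''\|_2 .$$
With (A.7), this gives $d_{t+1}\le\lambda d_t+c\delta$. Hence $d_{t_*}\le c\delta$.

*Step 8: Conclusion.* Take $Z=Z^{t_*}$ and $\psi^\circ=\psi(Y^{t_*})=(\kappa Z+R^\circ)/(\kappa(1-\kappa))$. By Step 6 and (A.8), $\|\psi^\circ_k-v^{t_*}_k\|_2\le c\delta$.

Centring the input replaces $e_k$ by $e_k-\hat x(0)/\sqrt N$ inside the sign $\sigma_k$. By (A.3) and (A.8), the same bound then holds.

In both situations, $\mathbb E|Z-M\psi^\circ|^2\le c\delta^2N$. Direct calculation gives the orthogonal decomposition
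$$Z-M\psi^\circ=-\frac{PR^\circ}{\kappa}+\frac{Q(Z+R^\circ)}{1-\kappa}.$$
Moreover $|o^\top Z|$, $|o^\top v^{t_*}|$ and $|o^\top x|$ are at most $B$. Since $\delta=\varepsilon^2$, Markov's inequality proves (a).

The vector $Z+R^\circ$ is within $c\delta\sqrt N$ in $L^2$ of $f=(1-\kappa)Z+\kappa(1-\kappa)v^{t_*}$. The norms $|f|$ and $|x+f|$ have gradients at most $cB$, so their variances are at most $N^{o(1)}$. By Step 6 and (5),
$$\mathbb E|f|^2/N\to\mathbb E(\rho G+R)^2=(1-\kappa)\rho^2,\qquad \mathbb E|x+f|^2/N\to\gamma^2+(1-\kappa)\rho^2.$$
Together with (A.3), this proves (b).

Finally, $|z_k^\circ|\le c(1+|Y_k^{t_*}|)$. Step 6 and the Gaussian tail bound give $\Pr(|z_k^\circ|>c_1\sqrt{\log\log N})\le\Lambda^{-3}$, for a constant $c_1$ that does not depend on $j$. Markov's inequality proves (c). □
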